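# Coded Hebbian Caches: Exact Gradients from Few Forward Probes and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-guided zeroth-order methods cache forward-pass statistics to compensate for the missing backward pass. We study how much such a cache can achieve when the learner may probe a linear layer, that is, feed it a chosen input and read its output vector. For an $n\times n$ layer $W$, the backward signal $W^\top v$ follows from either $n^2$ cached numbers or $n$ probes. We show that both costs can be reduced polynomially at once. For every $\varepsilon>0$ there is a $\delta>0$ such that $O(n^{2-\delta})$ fixed linear combinations of Hebbian covariances and $O(n^{\varepsilon})$ probes determine $W^\top v$ exactly, for every $W$ and $v$. The cache takes $n$ probes to build once and then follows weight updates without further calibration. For Gaussian weights, no such saving is possible with loss-only probes or with caches that treat output neurons separately. For orthogonal layers and $T\le\sqrt{n/\ln n}$ probes, the optimal cache size at constant accuracy is $n^2/T$ bits, up to a logarithmic factor. The results are asymptotic, and probe counts are per backward vector.

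## 1 Introduction

Zeroth-order (ZO) optimization trains a model using only its forward computation (Malladi et al., 2023). A loss difference supplies one number about the gradient, whereas the same forward passes also produce many activations. Several methods use those activations to select search directions (Lin et al., 2026; Dong et al., 2026; Hübotter et al., 2026). Appendix A discusses related work in more detail.

HiZO (Anonymous, 2026) derives its guidance from the Hebbian covariance $B=W\Sigma_x$ between a layer's outputs and inputs. Its full version caches one number per weight, and its separable version caches one per neuron. Its convergence guarantee assumes that the cached statistic is aligned with the gradient. This leaves open how much gradient information a compressed Hebbian cache can supply in general.

Two extreme cases are easy. On white inputs, the signed covariance equals $W$, so a full cache permits exact backpropagation (Akrout et al., 2019). With no cache, the learner can recover $W^\top v$ by probing all $n$ columns of $W$. Storing some columns and probing the rest saves little: with $o(n^2)$ stored numbers and $o(n)$ probes, almost every column is unknown. We therefore ask:

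*Can a Hebbian cache much smaller than the layer, together with far fewer probes than its width, recover the gradient?*

It can, exactly and for every weight matrix. We introduce **coded Hebbian caches**, which store signed sums of covariances across different neurons. The construction writes transposition as a product of commuting partial transposes. A product of a few partial transposes can be applied with a few probes. A low-degree polynomial in them agrees with full transposition outside a small subspace of matrices, and the cache stores the component of $W$ in that subspace. The interpolation step comes from work on matrix rigidity by Alman & Williams (2017).

Our main contributions are as follows:

- We recover $W^\top v$ with $O(n^\varepsilon)$ probes and $O(n^{2-\delta})$ storage and additional arithmetic. With probe access to each layer and known derivatives of the other operations, this reproduces stochastic gradient descent in nonlinear networks. To our knowledge, no earlier method for arbitrary matrices and vectors uses both $o(n^2)$ storage and $o(n)$ probes.
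- We prove that two features of the method are necessary on Gaussian weights. The learner must use more of a probe's output than the loss difference, and the cache must mix information across output neurons.
- We prove a storage–probe lower bound for arbitrary caches. For orthogonal layers and at most $\sqrt{n/\ln n}$ probes, a second construction matches it up to a logarithmic factor.

## 2 Methods

### 2.1 Coded Hebbian Caches

**Forward probes and cached statistics.** Consider a layer $y=Wx$ with $W\in\mathbb R^{n\times n}$. Rectangular layers are padded with zeros. Let $v$ be the derivative of the loss with respect to $y$, which we call the residual. The layer's weight gradient is $vx^\top$. To continue to earlier layers, the learner needs

$$g=W^\top v. \tag{1}$$

The learner cannot read $W$ directly. A *probe* submits a vector $u$ and returns $Wu$. A *cache* is a function of $W$ computed before $v$ is known. Unsubscripted vector norms are Euclidean, and matrix inner products are Frobenius.

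A simple identity shows that the two resources can cooperate:

$$W^\top v=Wv-(W-W^\top)v.$$

The antisymmetric matrix $W-W^\top$ has $n(n-1)/2$ free entries, so one probe halves the cache. The construction below extends this saving to a polynomial factor.

**Partial transposes.** Let $n=2^\nu$ and fix integers $1\le D\le m\le\nu$. Divide the $\nu$ bits of a neuron's index into $m$ nonempty groups, called *sites*, each with at most $\lceil\nu/m\rceil$ bits. This identifies $\mathbb R^n$ with $\mathbb R^{q_1}\otimes\cdots\otimes\mathbb R^{q_m}$.

Let $\tau_i$ be the linear map on matrices that exchanges the row and column indices at site $i$. For $J\subseteq[m]$, put $\tau_J=\prod_{i\in J}\tau_i$. The maps $\tau_i$ are commuting involutions, and $\tau_{[m]}(W)=W^\top$.

For index values $a,b$ on the sites in $J$, let $E^J_{ab}$ act as the matrix unit $e_ae_b^\top$ on those sites and as the identity elsewhere. For $J=\emptyset$, the only such matrix is the identity.

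**From co-variation to a code.** At each site, use the orthogonal matrix basis

$$e_ae_a^\top,\qquad e_ae_b^\top+e_be_a^\top,\qquad e_ae_b^\top-e_be_a^\top\qquad(a<b).$$

Tensor products of these matrices form an orthogonal basis $\{C_\alpha\}$ of $\mathbb R^{n\times n}$. Each $C_\alpha$ has entries in $\{0,\pm1\}$, with at most one nonzero entry in each row and column. Let $w(\alpha)$ count its antisymmetric factors, and define

$$\mu=\sum_{i=1}^m\frac{q_i-1}{2q_i},\qquad s=\left\lceil\mu-\frac D2\right\rceil,\qquad \mathcal A=\{\alpha:w(\alpha)\notin[s,s+D]\}. \tag{2}$$

Take a calibration batch $x_1,\dots,x_K$ with mean zero and empirical covariance $\Sigma_x=I$, and let $y_k=Wx_k$. Its Hebbian covariance is $B=K^{-1}\sum_k y_kx_k^\top=W$. The cache stores

$$h_\alpha=\frac{\langle C_\alpha,B\rangle}{\|C_\alpha\|_F^2}=\frac1K\sum_{k=1}^K\frac{y_k^\top C_\alpha x_k}{\|C_\alpha\|_F^2},\qquad\alpha\in\mathcal A. \tag{3}$$

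These sums are accumulated one example at a time, without forming $B$. The batch $\{\pm\sqrt n\,e_j\}$ requires $n$ probes. A later weight update $W\leftarrow W+yx^\top$ adds $y^\top C_\alpha x/\|C_\alpha\|_F^2$ to $h_\alpha$.

**From the code to the gradient.** Define the polynomial

$$p(x)=(-1)^s\sum_{j=0}^D(-2)^j\binom{x-s}{j}. \tag{4}$$

Since $p$ has degree at most $D$, there are unique coefficients $k_J$ with

$$p\left(\sum_{i=1}^m\frac{1-t_i}{2}\right)=\sum_{|J|\le D}k_J\prod_{i\in J}t_i\qquad\text{for all }t\in\{\pm1\}^m. \tag{5}$$

Put $r_\alpha=(-1)^{w(\alpha)}-p(w(\alpha))$. The decoder returns

$$\widehat g=\sum_{|J|\le D}k_J\sum_{a,b}E^J_{ab}\,W\big(E^J_{ab}v\big)+\sum_{\alpha\in\mathcal A}r_\alpha h_\alpha C_\alpha v. \tag{6}$$

Each probe $E^J_{ab}v$ is a slice of $v$ moved to another position. The probes are nonadaptive and can be submitted as one batch. The coefficient $k_J$ depends only on $|J|$, and $r_\alpha$ depends only on $w(\alpha)$, so the decoder needs no large table.

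### 2.2 Variants

**Blocked cache.** Direct evaluation of the second sum in Eq. (6) is slow. The blocked variant applies the code separately to seven groups of index bits. Decoding and updating then reduce to thin matrix products, which can be computed quickly (Appendix D).

**Periodic cache.** For a frozen orthogonal layer, transposition is inversion. The periodic variant stores a low-rank correction that gives a modified layer finite order. It then computes the inverse by repeated forward application (Appendix F). This cache is a nonlinear function of $W$ and is prepared offline.

## 3 Main Results

### 3.1 Exact Gradients for Arbitrary Weights

**Theorem 1 (Exact recovery from a subquadratic cache).** *The following explicit schemes recover $W^\top v$ exactly for every $W\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$. Their caches are linear in $W$, and their probes are nonadaptive.*

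*(a) For $e\le\rho\le n^{1/27}$, a cache of at most $n^2/\rho$ numbers suffices, with $O(n)$ further numbers of workspace and*

$$T\le\exp\left(32\sqrt{\ln\rho\cdot\ln n\cdot\ln\frac{\ln n}{\ln\rho}}\right) \tag{7}$$

*probes. If $|W_{ij}|\le1$ and $0<\eta<1$, rounding each cached number to $O(\log(n/\eta))$ bits causes error at most $\eta\|v\|$.*

*(b) Fix $\varepsilon\in(0,1/2]$ and let $\delta=2^{-19}\varepsilon^2/\ln(1/\varepsilon)$. Then $O(n^\varepsilon)$ probes and $O(n^{2-\delta})$ stored numbers suffice. Decoding, and updating the cache after a rank-one weight change, each take $O(n^{2-\delta})$ arithmetic operations outside the probes. The implied constants depend on $\varepsilon$.*

For example, $\rho=\ln^2 n$ in part (a) gives inverse-polynomial accuracy on bounded weights with $o(n^2)$ cached bits and $n^{o(1)}$ probes. The theorem makes no rank, sparsity, or alignment assumption.

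**Corollary 1 (Training without transposed products).** *Consider a differentiable feedforward network with $L$ weight matrices of dimensions at most $n$, each entering only through products $W_\ell x$. Suppose the learner can probe each matrix and add rank-one updates to it. Suppose also that it stores the forward activations and knows the derivatives of all other operations, including the loss.*

*After $O(n)$ calibration probes per matrix, the learner reproduces stochastic gradient descent exactly in real arithmetic. With $\varepsilon,\delta$ as in Theorem 1(b), it uses $O(Ln^{2-\delta})$ cached numbers and $O(n^\varepsilon)$ probes for each product in the forward pass.*

*Proof.* Reverse-mode differentiation uses $W_\ell$ only to compute one vector $W_\ell^\top v$ for each forward product $W_\ell x$. Theorem 1(b) supplies that vector. The weight update is a linear combination of the matrices $vx^\top$. Applying the same rank-one updates to the cache keeps it exact, by linearity. Induction over training steps completes the proof. □

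### 3.2 Which Ingredients Are Necessary

Our lower bounds allow any measurable cache of $S$ bits, $T$ adaptive probes with exact real answers, and unlimited computation. The encoder and decoder may share randomness independent of $(W,v)$.

**Theorem 2 (Loss-only probes and row-wise caches).** *Let $W$ have independent $\mathcal N(0,1/n)$ entries, and let $v$ be an independent, uniformly chosen standard basis vector. Thus $\mathbb E\|g\|^2=1$. Suppose that either*

1. *a probe $u$ returns only the scalar $v^\top Wu$; or*
2. *the cache consists of $n$ strings of fixed lengths, with string $i$ depending only on row $i$ of $W$.*

*Then every estimate satisfies*

$$\mathbb E\|\widehat g-g\|^2\ge1-\frac{2T}{n}-\frac{3S}{n^2}. \tag{8}$$

**Connection to guided ZO.** In the directional-derivative limit, perturbing the layer input by $u$ changes the loss at rate $v^\top Wu$. The first case therefore covers any guidance that is cached before $v$ is drawn and then combined only with loss differences. The second case covers quantized or subsampled entries, row norms, and products of $W$ with a fixed activation basis.

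In both cases, $o(n^2)$ bits and $o(n)$ probes leave error $1-o(1)$. Theorem 1 attains error $o(1)$ within the same budgets. For the exponentially rare matrices with an entry larger than one in magnitude, one extra cache bit instructs the decoder to return zero.

### 3.3 The Optimal Trade-off for Orthogonal Layers

**Theorem 3 (Storage times probes).**

*(a) Let $n\ge3$, let $W$ be Haar distributed on the orthogonal group, and draw $v$ as in Theorem 2. Every scheme with $S$ cached bits and $T$ probes satisfies*

$$\mathbb E\cos(\widehat g,g)\le C\left(\frac{(S+n)(T+1)}{n^2}\right)^{1/4} \tag{9}$$

*for an absolute constant $C$, where $\cos(0,g)=0$.*

*(b) Let $P$ be an integer with $2\le P\le\sqrt{n/\ln n}$. Every orthogonal $W$ has a cache of $O(n^2/P)$ numbers from which $2(P-1)$ adaptive probes recover $W^\top v$ exactly for every $v$. For $0<\eta<1$, storing $O(\log(n/\eta))$ bits per number gives error at most $\eta\|v\|$.*

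Consider a fixed relative accuracy below one and $1\le T\le\sqrt{n/\ln n}$. The optimal cache for orthogonal layers then lies between $\Omega(n^2/T)$ and $O(n^2\log n/T)$ bits. Part (a) also limits schemes for arbitrary matrices: the exponent $\delta$ in Theorem 1(b) cannot exceed $\varepsilon$ at logarithmic word length.

Table 1: Costs of computing one vector $W^\top v$ exactly, after the cache has been built.

| Method | Weights | Cached numbers | Probes |
|---|---|---|---|
| Column probing | arbitrary | $0$ | $n$ |
| Full signed Hebbian cache | arbitrary | $n^2$ | $0$ |
| Coded cache | arbitrary | $n^2/\ln^2n$ | $n^{o(1)}$ |
| Coded cache | arbitrary | $O(n^{2-\delta})$ | $O(n^\varepsilon)$ |
| Periodic cache | orthogonal | $O(n^2/T)$ | $T\le\sqrt{n/\ln n}$ |

## 4 Theoretical Analysis

### 4.1 Why the Decoder Is Exact

**Proposition 1 (Decoding identity).** *The vector $\widehat g$ in Eq. (6) equals $W^\top v$.*

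*Proof.* For any square matrix $X$, we have $(e_ae_b^\top)X(e_ae_b^\top)=X_{ba}\,e_ae_b^\top$. Summing over $a,b$ gives $X^\top$. Applying this identity on the sites in $J$ and extending by linearity yields

$$\tau_J(W)=\sum_{a,b}E^J_{ab}WE^J_{ab}. \tag{10}$$

Hence the first sum in Eq. (6) is $\mathcal K(W)v$, where $\mathcal K=\sum_{|J|\le D}k_J\tau_J$.

The map $\tau_i$ multiplies $C_\alpha$ by $-1$ if its $i$th factor is antisymmetric, and by $+1$ otherwise. By Eq. (5),

$$\mathcal K(C_\alpha)=p(w(\alpha))\,C_\alpha,\qquad C_\alpha^\top=(-1)^{w(\alpha)}C_\alpha.$$

For an integer $0\le j\le D$, the binomial theorem gives $p(s+j)=(-1)^s(1-2)^j=(-1)^{s+j}$. Thus $r_\alpha=0$ whenever $\alpha\notin\mathcal A$. Expanding $W$ in the basis $\{C_\alpha\}$ now gives

$$W^\top-\mathcal K(W)=\sum_{\alpha\in\mathcal A}r_\alpha h_\alpha C_\alpha. \tag{11}$$

Multiplying by $v$ proves the claim. □

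**Example.** Take $n=4$, $m=2$, and $D=1$. Then $p(x)=1-2x$, and the cache holds a single coefficient $h$. It belongs to the basis matrix $C$ with two antisymmetric factors. Equation (11) reads $W^\top=\tau_1(W)+\tau_2(W)-W+4hC$.

### 4.2 Why Both Costs Are Small

**Proposition 2 (Cache size and probe count).** *The construction in Section 2.1 satisfies*

$$|\mathcal A|\le2n^2\exp\left(-\frac{D^2}{2m}\right),\qquad T\le\left(\frac{4em}{D}\right)^D n^{2D/m}. \tag{12}$$

*Proof.* Choose one of the $n^2$ basis matrices uniformly. Its factors are independent, and factor $i$ is antisymmetric with probability $(q_i-1)/(2q_i)$. Hence $w(\alpha)$ is a sum of $m$ independent Bernoulli variables with mean $\mu$. Membership in $\mathcal A$ implies $|w(\alpha)-\mu|>D/2$. Hoeffding's inequality gives the first bound.

There are at most $(em/D)^D$ sets $J$ with $|J|\le D$. Each needs $\prod_{i\in J}q_i^2\le4^{D\lceil\nu/m\rceil}\le4^Dn^{2D/m}$ probes. Multiplying gives the second bound. □

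**Interpretation.** Transposition records the parity of $w(\alpha)$. Representing this parity on all basis matrices takes degree $m$. However, $w(\alpha)$ is concentrated in a window of width $O(\sqrt m)$, where a much lower degree suffices. Probes handle the typical basis matrices, and the cache handles the rest. Appendix C chooses $m$ and $D$ to complete the proof of Theorem 1(a).

## 5 Conclusions and Discussion

A Hebbian cache polynomially smaller than a layer can supply its exact backward signal with $n^\varepsilon$ forward probes, for any fixed $\varepsilon>0$. On Gaussian weights, this requires mixing statistics across output neurons and reading more than the loss from each probe. If either feature is absent, the benefits of storage and probes are at most additive, up to constants.

The general trade-off is not fully determined. At probe exponent $\varepsilon$, the best storage saving $\delta$ lies between order $\varepsilon^2/\ln(1/\varepsilon)$ and $\varepsilon$. We close this gap only for orthogonal layers, in the range covered by Theorem 3.

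We also make no claim of a practical gain at present network widths. The results concern layers that can be evaluated but not transposed, such as physical systems or inference-only devices. Errors in probe answers can be amplified by a polynomial factor in $n$. When more than $n/T$ residuals pass through one layer together, probing its $n$ columns once is cheaper. Codes with better constants and greater noise tolerance are a natural next step.

## Reproducibility Statement

This paper contains no experiments. Section 2 and Appendix B specify the method. Section 4 and Appendices C–F contain the proofs. Beyond standard inequalities, they use two published results, stated where needed: fast rectangular matrix multiplication and concentration on the special orthogonal group.

## Appendix

## A Related Work

### A.1 Forward-Only Learning and Hebbian Information

AGZO, ZO-Act, and AIM-ZO draw perturbations from activation-informed subspaces (Lin et al., 2026; Dong et al., 2026; Xie et al., 2026). Hübotter et al. (2026) shape perturbations using powers of the input second moment. Fournier et al. (2023) obtain search directions from auxiliary local losses. These methods improve the direction along which a scalar derivative is measured. HiZO (Anonymous, 2026) motivates our question through its connection-level cache and its effort to compress that cache. Our cache differs by retaining signs, using white calibration inputs, and being decoded jointly with probe outputs.

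Feedback alignment replaces $W^\top$ by a fixed random matrix and does not return the exact gradient (Lillicrap et al., 2016). Weight mirrors learn a full feedback matrix from the covariance between injected noise and outputs (Akrout et al., 2019). Kolen & Pollack (1994) apply matching updates to forward and feedback weights. Our calibration and maintenance steps apply these last two ideas to a compressed linear image of $W$.

The transposition principle converts a program for $Wx$ into one for $W^\top v$, but requires access to that program (Bostan et al., 2003). Boullé et al. (2024) approximate operators without adjoint access under regularity assumptions. Theorem 1 treats an arbitrary matrix as a black box.

### A.2 Matrix Rigidity, Coding, and Time–Space Trade-offs

Alman & Williams (2017) interpolate parity on a window around its typical argument to show that Walsh–Hadamard matrices are not rigid. Dvir & Liu (2019) obtain related decompositions for Fourier and circulant matrices. Equation (4) uses that interpolation idea. The new step is to apply it to partial transposes, so that low-degree terms become forward probes and the exceptional part becomes a cache. Combining polynomial representations with rectangular matrix multiplication, as in Appendix D, also has precedent (Williams, 2014).

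When $v$ is a standard basis vector, our problem asks for a row of $W$ given some columns and a coded message. This resembles coded caching (Maddah-Ali & Niesen, 2014) and communication schemes based on induced matchings (Alon et al., 2012). Applying such a scheme to every coordinate of a dense $v$ can require all $n$ columns. Equation (6) handles all coordinates with the same small family of probes.

Theorem 3 is a linear analogue of the trade-off for inverting permutations with advice (Hellman, 1980; Yao, 1990). Block Krylov preprocessing gives related savings for linear systems in exact arithmetic (Eberly et al., 2006). The periodic cache iterates only unitary maps, so logarithmic precision suffices.

## B Algorithm

**Algorithm 1** Coded Hebbian cache for one layer

**Input:** Probe access to $W$; parameters $m,D$.

*Calibration, performed once:*

1. Set $h_\alpha\leftarrow0$ for all $\alpha\in\mathcal A$.
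2. For $j=1,\dots,n$, probe $y\leftarrow We_j$ and call Update$(y,e_j)$.

*Update$(y,x)$, also called whenever $yx^\top$ is added to $W$:*

1. For each $\alpha\in\mathcal A$, set $h_\alpha\leftarrow h_\alpha+y^\top C_\alpha x/\|C_\alpha\|_F^2$.

*Backward$(v)$:*

1. Set $\widehat g\leftarrow\sum_{\alpha\in\mathcal A}r_\alpha h_\alpha C_\alpha v$.
2. For each $J$ with $|J|\le D$ and each pair $a,b$, probe $y\leftarrow W(E^J_{ab}v)$ and add $k_JE^J_{ab}y$ to $\widehat g$.
3. Return $\widehat g$.

The matrices $C_\alpha$ and $E^J_{ab}$ are applied directly from their indices. Each routine uses $O(n)$ numbers of workspace.

## C Proof of Theorem 1(a)

**Choice of parameters.** Pad the layer to dimension $n'=2^\nu$, where $n\le n'<2n$. Set

$$u=\ln\rho\ge1,\qquad\Lambda=\frac{\ln n}{u}\ge27,\qquad m=\left\lceil\frac{\ln n}{\ln\Lambda}\right\rceil,\qquad D=\left\lceil\sqrt{8mu}\right\rceil.$$

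We have $m\le\lceil\ln n\rceil\le\nu$. Also $m/u\ge\Lambda/\ln\Lambda\ge8$, so $D\le m$. Propositions 1 and 2 therefore apply in dimension $n'$. The cache size is at most

$$2(2n)^2e^{-4u}\le8e^{-3}\,n^2e^{-u}\le n^2/\rho.$$

For the probe count, $\ln n\ge\Lambda\ge\ln\Lambda$ gives $m\le2\ln n/\ln\Lambda$. Consequently,

$$D\le2\sqrt{8mu}\le8\sqrt{\frac{u\ln n}{\ln\Lambda}},\qquad\frac mD\le\sqrt{\frac m{8u}}\le\sqrt\Lambda.$$

Since $\Lambda\ge27$ and $\ln n\ge27$,

$$\ln\frac{4em}{D}\le\frac54\ln\Lambda,\qquad\frac{2\ln n'}{m}\le\frac94\ln\Lambda.$$

Equation (12) now gives $\ln T\le4D\ln\Lambda\le32\sqrt{u\ln n\ln\Lambda}$, which is Eq. (7).

**Finite precision.** Write $n$ for the padded dimension. For an integer $x\in[0,m]$, we have $|x-s|\le2m$. Each binomial coefficient in Eq. (4) therefore has magnitude at most $2^{3m}$, and $|p(x)|\le2^{4m+1}\le2n^4$. The numbers $k_J$ are Fourier coefficients of a function with this bound. Thus $|k_J|\le2n^4$ and $|r_\alpha|\le3n^4$.

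Every $C_\alpha$ and $E^J_{ab}$ has operator norm one. There are at most $n^2$ cached numbers and at most $n^3$ probes. Suppose each cached number has error at most $\xi$, and each probe answer has error at most $\xi\|v\|$ in norm. The error in Eq. (6) is then at most $5n^7\xi\|v\|$.

If $|W_{ij}|\le1$, then $|h_\alpha|\le1$. Taking $\xi=\eta/(5n^7)$ proves the precision claim. □

## D Proof of Theorem 1(b)

We use the following consequence of Coppersmith (1982). For every $\gamma>0$, an $N^6\times N$ matrix and an $N\times N^6$ matrix can be multiplied in $O(N^{12+\gamma})$ arithmetic operations. By the symmetry of matrix multiplication, the same bound holds for an $N^6\times N^6$ matrix and an $N^6\times N$ matrix. Coppersmith's theorem permits aspect exponent $0.17$, which exceeds the $1/6$ needed here.

**The base code.** Set $\delta_0=2^{-15}\varepsilon^2/\ln(1/\varepsilon)$. For $\varepsilon\le1/2$, we have $\delta_0\le1/27$ and $\ln(1/\delta_0)\le18\ln(1/\varepsilon)$. Hence $32\sqrt{\delta_0\ln(1/\delta_0)}\le\varepsilon$.

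Pad $n$ by a factor of at most $128$ so that $n=N^7$, with $N$ a power of two. We may assume $N^{\delta_0}\ge e$, since smaller dimensions are absorbed into the constants. Apply Appendix C in dimension $N$ with $\rho=N^{\delta_0}$. Transposition on $\mathbb R^{N\times N}$ decomposes as

$$\tau=\mathcal K+\mathcal R,\qquad\mathcal R(C_\alpha)=r_\alpha C_\alpha.$$

Here $\mathcal K$ requires at most $N^\varepsilon$ probes, and $r_\alpha$ vanishes outside a set $\mathcal A$ of size at most $N^{2-\delta_0}$.

**The blocked cache.** Transposition on $\mathbb R^{n\times n}$ is $\tau^{\otimes7}$. Telescoping gives

$$\tau^{\otimes7}=\mathcal K^{\otimes7}+\sum_{j=1}^7\mathcal K^{\otimes(j-1)}\otimes\mathcal R\otimes\tau^{\otimes(7-j)}. \tag{13}$$

For each $j$, expand $W=\sum_\alpha C_\alpha\otimes_jW_{j,\alpha}$. The symbol $\otimes_j$ places $C_\alpha$ in position $j$, and $W_{j,\alpha}$ is an $N^6\times N^6$ matrix. Cache the matrices

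$$H_{j,\alpha}=r_\alpha\big(\mathcal K^{\otimes(j-1)}\otimes\tau^{\otimes(7-j)}\big)(W_{j,\alpha}),\qquad j\in[7],\ \alpha\in\mathcal A.$$

They are linear in $W$ and contain at most $7N^{14-\delta_0}$ numbers. By Eq. (13),

$$W^\top v=\mathcal K^{\otimes7}(W)v+\sum_{j=1}^7\sum_{\alpha\in\mathcal A}(C_\alpha\otimes_jH_{j,\alpha})v. \tag{14}$$

**Decoding.** Expanding each copy of $\mathcal K$ through Eq. (10) evaluates the first term with at most $N^{7\varepsilon}=n^\varepsilon$ probes and $O(n^{1+\varepsilon})$ operations.

For the other terms, reshape $v$ into an $N^6\times N$ matrix $V_j$, with position $j$ indexing the columns. The corresponding term is $H_{j,\alpha}V_jC_\alpha^\top$. It takes $O(N^{12+\gamma})$ operations, because $C_\alpha$ has at most one nonzero entry per row.

**Updating.** Suppose $yx^\top$ is added to $W$. Reshape $y$ and $x$ into $Y_j$ and $X_j$ in the same way. The increment of $W_{j,\alpha}$ is

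$$Y_jC_\alpha X_j^\top/\|C_\alpha\|_F^2,$$

which takes $O(N^{12+\gamma})$ operations.

We must then apply at most six copies of $\mathcal K$ or $\tau$ to this increment. Since $\mathcal K=p\big(\sum_i(1-\tau_i)/2\big)$, Horner's rule applies one copy in $O(mDN^{12})=O(N^{12}\log^2N)$ operations. Calibration consists of $n$ such updates, because $W=\sum_i(We_i)e_i^\top$.

Take $\gamma=\delta_0/2$ and sum over the at most $7N^{2-\delta_0}$ cached matrices. Decoding and updating each cost $O(N^{14-\delta_0/2})=O(n^{2-\delta_0/14})$ operations, which also bounds their workspace. Since $\delta\le\delta_0/14$, the theorem follows. □

## E Lower Bounds

In both proofs, we condition on the shared randomness. The decoder is then deterministic for each fixed cache value $z$. We analyze it for every fixed $z$ and pay for the best of the $2^S$ choices.

### E.1 Proof of Theorem 2

**Lemma 1 (Gaussian estimation with advice).** *Let $X\sim\mathcal N(0,I_d)$. For each $z\in\{0,1\}^S$, let $\widehat X_z$ be computed from at most $t$ adaptive scalar linear measurements of $X$. Then*

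$$\mathbb E\min_z\|X-\widehat X_z\|^2\ge d-2t-3S.$$

*Proof.* The claim is trivial for $t>d$. Otherwise, fix $z$, orthonormalize the measurement directions, and add measurements until there are exactly $t$. Their values form a standard Gaussian vector $Y\in\mathbb R^t$. Conditional on $Y$, the component $X'$ orthogonal to the measured directions is standard Gaussian on that complement.

Let $a$ be the projection of $\widehat X_z$ onto the complement. It is determined by $Y$, and

$$G_z:=\|X\|^2-\|X-\widehat X_z\|^2\le\|Y\|^2+2\langle X',a\rangle-\|a\|^2.$$

Therefore

$$\mathbb Ee^{G_z/4}\le\mathbb E\left[e^{\|Y\|^2/4}\,e^{\|a\|^2/8-\|a\|^2/4}\right]\le2^{t/2}.$$

Jensen's inequality gives $\mathbb E\max_zG_z\le4\ln(2^S2^{t/2})\le3S+2t$. Subtracting from $\mathbb E\|X\|^2=d$ proves the lemma. □

**Loss-only probes.** Run the decoder on all $n$ residuals $e_1,\dots,e_n$ with the same cache. Together, the runs estimate all entries of $W$ from $nT$ scalar linear measurements. Apply Lemma 1 to $\sqrt n\,W$, with $d=n^2$ and $t=nT$. Dividing by $n^2$ gives Eq. (8).

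**Row-wise caches.** Let string $i$ have $S_i$ bits, so that $\sum_iS_i=S$. Fix $v=e_i$ and condition on all other rows. Each probe then reveals only one new scalar measurement of row $i$. Lemma 1, with $d=n$ and $t=T$, bounds the error below by $(n-2T-3S_i)/n$. Averaging over $i$ gives Eq. (8). □

### E.2 Proof of Theorem 3(a)

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). Let $n\ge3$, let $Q$ be Haar distributed on $SO(n)$, and let $f$ be 1-Lipschitz in Frobenius norm. Then $\Pr(f(Q)\ge\mathbb Ef(Q)+t)\le e^{-cnt^2}$ for all $t\ge0$, with an absolute constant $c>0$.

We may assume $(S+n)(T+1)\le n^2/4$, since otherwise Eq. (9) is trivial. Put

$$k=\left\lceil\sqrt{\frac{S+n}{T+1}}\right\rceil,\qquad r=k(T+1).$$

The assumption implies $T+1\le n$, so $r\le2\sqrt{(S+n)(T+1)}\le n$.

Fix a set $I\subseteq[n]$ of size $k$ and a cache value $z$. Run the decoder on each $e_i$ with $i\in I$, and also probe each output $\widehat g_i$. Orthonormalize all probes, adding more until they span $r$ dimensions. Conditional on earlier answers, each new answer is uniform on the unit sphere of their orthogonal complement. The answers therefore span a uniformly distributed $r$-dimensional subspace. Let $\Pi_z$ be its orthogonal projector.

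This subspace contains $W\widehat g_i$. Since $W$ is orthogonal,

$$\cos(\widehat g_i,W^\top e_i)=\cos(W\widehat g_i,e_i)\le\|\Pi_ze_i\|.$$

The average cosine over $i\in I$ is thus at most $f_z/\sqrt k$, where $f_z^2=\sum_{i\in I}\|\Pi_ze_i\|^2$.

The variable $f_z$ is distributed as the Frobenius norm of a $k\times r$ submatrix of $Q$. This function is 1-Lipschitz and has mean at most $\sqrt{kr/n}$. A union bound over $z$ and integration of the tail give

$$\mathbb E\max_zf_z\le\sqrt{\frac{kr}{n}}+C'\sqrt{\frac{S+1}{n}}.$$

The actual cache is one of these values of $z$. Averaging over all sets $I$ of size $k$ yields

$$\mathbb E\cos(\widehat g,g)\le\sqrt{\frac rn}+C'\sqrt{\frac{S+1}{nk}}.$$

By the choice of $k$, both terms are at most a constant times $\big((S+n)(T+1)/n^2\big)^{1/4}$. □

## F Proof of Theorem 3(b)

The $P$th roots of unity divide the unit circle into $P$ open arcs.

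**Lemma 2 (Spreading the spectrum).** *For orthogonal $W$ and $2\le P\le\sqrt{n/\ln n}$, there is a diagonal unitary matrix $\Theta$ such that $W\Theta$ has at most $2n/P$ eigenvalues in each arc and none at the endpoints.*

*Proof.* Choose the diagonal entries of $\Theta$ independently and uniformly on the unit circle. The law of $W\Theta$ is invariant under multiplication by a unit scalar. Each arc therefore contains $n/P$ eigenvalues in expectation, and almost surely no endpoint is an eigenvalue.

For the arc centered at $e^{i\phi}$, the count equals the number of positive eigenvalues of

$$\tfrac12\big(e^{-i\phi}W\Theta+e^{i\phi}(W\Theta)^*\big)-\cos(\pi/P)\,I.$$

Changing one entry of $\Theta$ changes this Hermitian matrix by rank at most two, so it changes the count by at most two. By McDiarmid's inequality, the count exceeds $2n/P$ with probability at most $e^{-n/(2P^2)}\le n^{-1/2}$. Since $P<\sqrt n$, a union bound proves the lemma. □

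**Lemma 3 (A rank-one periodic correction).** *Let $V$ be a $P\times P$ unitary matrix with one eigenvalue in each arc. There is a unitary matrix $V'$ with $(V')^P=I$ and $\operatorname{rank}(V'-V)\le1$.*

*Proof.* We use the classical converse to eigenvalue interlacing. Choose a point $\zeta$ on the circle that is neither an eigenvalue of $V$ nor a $P$th root of unity. The Cayley map $z\mapsto i(\zeta+z)/(\zeta-z)$ sends the eigenvalues to real numbers $a_j$ and the roots to real numbers $b_j$. These two sequences strictly interlace. Hence

$$\frac{\prod_j(x-b_j)}{\prod_j(x-a_j)}=1-\sum_j\frac{c_j}{x-a_j},$$

where all $c_j$ have the same sign $\sigma$.

Work in an eigenbasis of $V$, and put $A=\operatorname{diag}(a_j)$ and $u_j=\sqrt{|c_j|}$. By the matrix determinant lemma, $A'=A+\sigma uu^\top$ has eigenvalues $b_j$. The inverse Cayley map gives

$$V=\zeta\big(I-2i(A+iI)^{-1}\big),\qquad V'=\zeta\big(I-2i(A'+iI)^{-1}\big).$$

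The matrix $V'$ is unitary, and its eigenvalues are the $P$th roots of unity. The resolvent identity shows that $V'-V$ has rank at most one. □

**Construction of the cache.** Choose $\Theta$ by Lemma 2, and let $k=\lceil2n/P\rceil$. Append a diagonal unitary block $\Theta'$ so that

$$U=W\Theta\oplus\Theta'$$

has exactly $k$ eigenvalues in each arc. Its dimension is $kP\le3n$.

Divide an orthonormal eigenbasis of $U$ into $k$ groups, each with one eigenvalue per arc. Apply Lemma 3 on the span of each group. This produces a matrix $\Delta$ of rank at most $k$ such that $U+\Delta$ is unitary and $(U+\Delta)^P=I$.

Store $\Theta$, $\Theta'$, and a factorization $\Delta=FG^*$ with $k$ columns, $\|F\|_{\mathrm{op}}\le2$, and $\|G\|_{\mathrm{op}}\le1$. These take $O(nk)=O(n^2/P)$ real numbers.

**Decoding.** Periodicity gives

$$U^*=(U+\Delta)^{P-1}-\Delta^*. \tag{15}$$

Apply this identity to $v$ padded with zeros. The first $n$ coordinates of the result are $\Theta^*W^\top v$, and multiplying them by $\Theta$ gives $g$. Each of the $P-1$ applications of $U$ uses two probes, one for the real part and one for the imaginary part.

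**Finite precision.** Round the stored numbers to $O(\log(n/\eta))$ bits, so that $\Theta$, $U$, and $\Delta$ each change by at most $\xi=\eta/(20P)$ in operator norm. Because $U+\Delta$ is unitary, its $(P-1)$st power changes by at most $(1+2\xi)^{P-1}-1\le4P\xi$. Including the term $\Delta^*$ and the final multiplication by $\Theta$, the total error is at most $\eta\|v\|$. Taking the real part does not increase it. □
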